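# THE BOUNDARY OF THE GUMBEL CLASS FOR GAUSSIAN LANDSCAPES IN A HARMONIC WELL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a particle on $\mathbb Z^d$ in a weak harmonic well and a Gaussian potential with stationary increments, whose gradients decorrelate at an arbitrary rate. We prove that the low energy gaps have Gumbel statistics, and the Boltzmann weights those of one step replica symmetry breaking, exactly when the first gap closes. For isotropic potentials with roughness exponent below one, this happens if and only if the structure function satisfies $\liminf D(x)/\log|x|=0$, and we then find the freezing temperature up to constants. The class conjectured by Bouchaud and Mézard thus extends to unbounded structure functions. For stationary potentials with covariance tending to zero, we also prove Kida's law of Burgers turbulence along a set of times of logarithmic density one.

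## 1 Introduction

Bouchaud and Mézard [1] identified one step replica symmetry breaking (RSB) with the Gumbel class of extreme value statistics. For independent energies they showed that both descriptions give the same Boltzmann weights, in the Random Energy Model (REM) and for a particle in a harmonic well. The second model led them to Kida's law [2] for decaying Burgers turbulence. For a Gaussian potential with spectrum $|q|^{\eta-2}$, they conjectured that the class is unchanged when $\eta>2-d$. This is the range in which the structure function $D(x)$, half the variance of an increment over a distance $x$, stays bounded.

For stationary sequences, Berman [3] proved the Gumbel law when the covariance is $o(1/\log|x|)$; see [4] for the free field in $d\ge3$. With slower decay the extreme value can become Gaussian [5, 6]. McCormick [7] recovered the Gumbel law by a random normalisation, under a regularity condition on the covariance. Kida's law was proved under Berman's condition in [8].

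Carpentier and Le Doussal [9] argued that logarithmic growth of $D$ is the marginal case. There the one step weights are carried by clusters of sites [10, 11, 12]. Poisson or decorated Poisson limits are also known for trees and for modified planar free fields with a prescribed variance profile [13, 14, 15]. These results rely on a particular multiscale structure or on precise covariance asymptotics.

We determine where the Gumbel class ends for the particle in a well. For isotropic potentials with $D(x)=O(|x|^{2-2\alpha})$, $\alpha>0$, the necessary and sufficient condition is $\liminf D(x)/\log|x|=0$. The potential need not be stationary, and $D$ may grow very irregularly. If one assumes only that the gradients decorrelate, we obtain an explicit sufficient condition, and we show that gaps which close always have Gumbel statistics. All statements concern energy differences and weights. As [5] shows, the ground state energy itself need not have a Gumbel law.

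The proofs rest on the log-concavity of the landscape seen from a low energy state. Log-concavity after pinning a configuration has recently been used for spin glasses [16, 17], where a symmetry makes all configurations equivalent. The well breaks that symmetry, and we compensate by including its centre among the log-concave variables. For Brownian motion, log-concavity of the position of the minimum is due to Balabdaoui and Wellner [18]. Our passage from concentration to the law of the gaps is a zero temperature relative of the Ghirlanda–Guerra argument [19, 10].

## 2 A $d$-dimensional Random Energy Model with correlations

### 2.1 The model

Let $E$ be a centred Gaussian field on $\mathbb Z^d$ with

$$D(x)=\tfrac12\,\mathbb E\,(E(x+y)-E(y))^2=\int f_x\,d\sigma,\qquad f_x(q)=1-\cos q\cdot x .$$

Here $\sigma$ is a nonzero symmetric measure on the torus $\mathbb T^d\setminus\{0\}$, and $\omega=\sum_i f_{e_i}$ is $\sigma$-integrable. Our standing assumption is

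**(M)** For each $i$, the covariance of $E(e_i)-E(0)$ and $E(x+e_i)-E(x)$ tends to $0$ as $|x|\to\infty$.

It holds whenever $\sigma$ has a density, and whenever $E$ is stationary with covariance tending to $0$.

We call $E$ *isotropic* if $\sigma$ lies between two positive multiples of the image on $\mathbb T^d$ of a measure $\sigma_0$ on $\mathbb R^d\setminus\{0\}$ of the following kind. For $d\ge2$, $\sigma_0$ is any rotation invariant measure. For $d=1$, it has an even density, nonincreasing in $|q|$. Isotropy implies (M), and (M) implies $0<D(x)\le C|x|^2$ for $x\ne0$ (see the Appendix). Throughout, $c$ and $C$ are positive constants depending only on $d$ and $\sigma$, and $\asymp$ means equality up to such factors.

The total energy is

$$V(x)=\frac{\kappa|x|^2}{2}+E(x).$$

Its values are almost surely distinct and tend to infinity. Denote them by $V_1<V_2<\cdots$, their sites by $x_1,x_2,\dots$, and the gaps by $\Delta_j=V_{j+1}-V_j$. At temperature $T=1/\beta$ the weights are $w_j=e^{-\beta V_j}/\sum_ie^{-\beta V_i}$.

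### 2.2 The Gumbel class

Let $\gamma_1<\gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$. The variables $\log(\gamma_{j+1}/\gamma_j)$ are independent exponentials of rates $j$. For $0<\mu<1$, the Poisson–Dirichlet law $\mathrm{PD}(\mu)$ is that of the sequence $\gamma_j^{-1/\mu}/\sum_i\gamma_i^{-1/\mu}$ [20].

We say that the model is *in the Gumbel class*, along a sequence $\kappa\to0$, if there are numbers $T_c(\kappa)>0$ such that, for every $k$ and every $\mu\in(0,1)$,

$$(\Delta_j/T_c)_{j\le k}\Rightarrow\big(\log(\gamma_{j+1}/\gamma_j)\big)_{j\le k},\tag{1}$$

$$(w_j)_{j\geq 1}\Rightarrow\mathrm{PD}(\mu)\ \text{ in }\ell^1\ \text{ at }T=\mu T_c .\tag{2}$$

For $k\ge2$, (2) gives the one step RSB formula of [1]:

$$Y_k=\mathbb E\sum_jw_j^k\longrightarrow\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)} .$$

**Theorem 1.** *Assume (M). Along any sequence $\kappa\to0$ the following are equivalent:*

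*(i) $\Delta_1\to0$ in probability;*

*(ii) $\Delta_1/a_\kappa$ converges in law to a unit exponential, for some $a_\kappa>0$;*

*(iii) the weights converge in law to $\mathrm{PD}(\mu)$, for some $\mu\in(0,1)$ and some temperatures $T_\kappa$;*

*(iv) the model is in the Gumbel class.*

*When they hold, the distances between $x_1,\dots,x_k$ diverge in probability, and these sites are asymptotically independent of the gaps in the sense of (10) below.*

**Theorem 2.** *(a) Assume (M). The model is in the Gumbel class as $\kappa\to0$ if*

$$\sum_{x}e^{-\theta D(x)}=\infty\qquad\text{for every }\theta>0 .$$

*(b) Assume that $E$ is isotropic and $D(x)=O(|x|^{2-2\alpha})$ for some $\alpha\in(0,1]$. The model is in the Gumbel class as $\kappa\to0$ if and only if*

$$\liminf_{|x|\to\infty}\frac{D(x)}{\log|x|}=0.\tag{3}$$

*In that case*

$$T_c(\kappa)^2\asymp\min_{0<|x|\le1/\kappa}\frac{D(x)}{\log(1+|x|)} .\tag{4}$$

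*If (3) fails, each of (i)–(iv) fails along every sequence $\kappa\to0$.*

For the spectrum $|q|^{\eta-2}$ on the Brillouin zone, with $\eta>-d$, the model is therefore in the Gumbel class exactly when $\eta>2-d$. For the spectrum $|q|^{-d}(\log 1/|q|)^{a-1}$ on $|q|\le1/e$, with $a>0$, one has $D(x)\asymp(\log|x|)^a$ at large distance. This model is in the Gumbel class exactly when $a<1$, and then $T_c\asymp(\log1/\kappa)^{-(1-a)/2}$.

## 3 The landscape seen from a low energy state

### 3.1 Two local observables

For a finite linear combination $\ell$ of increments of $E$, write $\ell(x)$ for its value on $E(x+\cdot)$, and set

$$h_\ell(y)=\operatorname{Cov}\big(\ell,\,E(y)-E(0)\big).$$

The symbol $\operatorname{Var}\ell$ always refers to the Gaussian law. The Cameron–Martin formula says that weighting this law by $e^{\ell-\operatorname{Var}\ell/2}$ changes the increments of $E$ into those of $E+h_\ell$.

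The first observable is the curvature

$$K=\Big(2\int\omega\,d\sigma\Big)^{-1}\sum_i\big(E(e_i)+E(-e_i)-2E(0)\big).$$

Put $R(y)=\int\omega\cos(q\cdot y)\,d\sigma\big/\int\omega\,d\sigma$. By Lemma A of the Appendix,

$$h_K=1-R,\qquad |R|\le R(0)=1,\qquad R(y)\to0,\qquad c_0:=\inf_{y\ne0}(1-R(y))>0.\tag{5}$$

The second is the third difference $L_z=E(-z)-3E(0)+3E(z)-E(2z)$, for $z\ne0$. Its Fourier symbol $e^{-iq\cdot z}(1-e^{iq\cdot z})^3$ has squared modulus $8f_z^3$ and real part $-2f_z^2$. Hence $h_{L_z}$ is bounded, and

$$\operatorname{Var}L_z=8\int f_z^3\,d\sigma,\qquad\frac{h_{L_z}(y)+h_{L_z}(-y)}2=2\int f_z^2f_y\,d\sigma.\tag{6}$$

It also has the antisymmetry

$$L_{-z}(x+z)=-L_z(x).\tag{7}$$

### 3.2 Moving the well

Replace $|x|^2$ in $V$ by $|x-b|^2$, and let $w^b$ be the resulting Gibbs measure on $\mathbb Z^d$. **From now on $b$ is uniform on $[0,1)^d$ and independent of $E$**, unless stated otherwise. Define

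$$\lambda=\lambda(\kappa)=\mathbb E\,K(x_1).$$

We shall prove that each statement of Theorem 1 is equivalent to $\lambda\to\infty$, and that one can then take $T_c=1/\lambda$.

**Lemma 1.** *(a) For $\kappa\le1$, $\lambda\le C\kappa^{-1/2}$.*

*(b) Two replicas $x,x'$, drawn independently from $w^b$, satisfy $\mathbb E|x-x'|^2=2d/(\beta\kappa)$.*

*(c) For each fixed $b\in[0,1]^d$, $\ \mathbb E\|w^b-w^0\|_1\le d\sqrt{\beta\kappa}$.*

Part (b) is the tilt sum rule of [21].

*Proof.* By Gaussian tail bounds there is a variable $W$, with all moments finite, such that $|E(x)-E(0)|\le W(1+|x|)^{3/2}$ and $|K(x)|\le W(1+|x|)^{1/4}$ for all $x$. The inequality $V(x_1)\le V(0)$ gives $(1+|x_1|)^{1/2}\le C(1+W/\kappa)$, and (a) follows. The same bound on $E$ shows that Gibbs moments of $x$ are integrable.

Let $m_i(b)$ be the mean of $x\cdot e_i$ under $w^b$. Its derivative in $b_i$ is $\beta\kappa$ times the Gibbs variance of $x\cdot e_i$. Stationarity of the increments gives $\mathbb E[m_i(b+e_i)-m_i(b)]=1$. Integrating over $b$ proves (b).

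For $u\in[0,1]$, the two relative entropies between $w^b$ and $w^{b+ue_i}$ have sum

$$\beta\kappa u\,[m_i(b+ue_i)-m_i(b)]\le\beta\kappa\,[m_i(b+e_i)-m_i(b)].$$

By Pinsker's inequality this sum is at least $\|w^{b+ue_i}-w^b\|_1^2$. Moving one coordinate at a time proves (c). ∎

### 3.3 Log-concavity

Let $\mathcal M$ be the product of Lebesgue measure in $\zeta\in\mathbb R^d$ and the law of $E$. For every $F\ge0$ depending on $\zeta$ and on the increments of $E$,

$$\mathbb E\sum_xF\big(x-b,E(x+\cdot)\big)=\int F\,d\mathcal M .\tag{8}$$

In these variables the excitation energy $V(x+y)-V(x)$ becomes

$$G(y)=E(y)-E(0)+\frac{\kappa|y|^2}2+\kappa\,\zeta\cdot y,$$

which is affine in $(\zeta,E)$. Consider the two densities

$$\Phi_t=\mathbf 1\{G(y)\ge-t\text{ for all }y\ne0\},\qquad\Phi^\beta=\Big(\sum_ye^{-\beta G(y)}\Big)^{-1},$$

and put $n(t)=\int\Phi_t\,d\mathcal M$. By (8), for $t\ge0$,

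$$n(t)=\mathbb E\,\#\{j:V_j\le V_1+t\},\qquad n(-t)=\mathbb P(\Delta_1\ge t).$$

For $t\geq 0$ let $Q_t=\Phi_t\mathcal M/n(t)$, and let $Q^\beta=\Phi^\beta\mathcal M$. These are probability measures. The law of the landscape seen from the ground state is $Q_0$, and the law seen from one replica is $Q^\beta$. We write $Q(\cdot)$ for expectations.

**Lemma 2.** *Let $Q$ be $Q_t$ or $Q^\beta$.*

*(a) The function $n$ is finite and log-concave. The law of $\zeta$ under $Q$ is log-concave.*

*(b) For all real $u$, $\ Q(e^{u\ell})\le\exp\big(uQ(\ell)+\tfrac12u^2\operatorname{Var}\ell\big)$. In particular the $Q$-variance of $\ell$ is at most $\operatorname{Var}\ell$.*

*(c) If $h_\ell(y)+h_\ell(-y)\ge0$ for all $y$, then $Q_0(\ell)\ge0$.*

*Proof.* Let $\Phi$ be either density. By the Cameron–Martin formula,

$$J(u):=\frac{\int\Phi(\zeta,E+uh_\ell)\,d\mathcal M}{\int\Phi\,d\mathcal M}=e^{-u^2\operatorname{Var}\ell/2}\,Q(e^{u\ell}).$$

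Keep only the sites $|y|\le N$ in $\Phi$, and write the increments involved as linear functions of a standard Gaussian vector. The integrand is then jointly log-concave in that vector and in $(\zeta,t,u)$. It is integrable, because the sites $\pm e_i$ alone force at least exponential decay in $\zeta$ outside a box whose sides are linear in the adjacent increments.

Prékopa's theorem [22] states that marginals of log-concave functions are log-concave. The truncated densities decrease to $\Phi$, so we may let $N\to\infty$. This proves (a), and shows that $J$ is finite and log-concave. Since $J(0)=1$ and $J'(0)=Q(\ell)$, we get $J(u)\le e^{uQ(\ell)}$, which is (b).

The measure $Q_0$ is invariant under $(\zeta,E)\mapsto(-\zeta,E(-\,\cdot))$. In (c) we may therefore symmetrise $\ell$ and assume $h_\ell\ge0$. Then $J(u)\ge1$ for $u\ge0$, so $J'(0)\ge0$. ∎

**Lemma 3.** *One has $\lambda>0$ and, for $t\ge0$,*

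$$e^{-\lambda t/c_0-Ct^2}\le\mathbb P(\Delta_1\ge t)\le e^{-\lambda t/2},\qquad n(t)\le e^{\lambda t/c_0}.$$

*For $\beta>\lambda/c_0$, $\ \mathbb E(1/w_1)\le\beta/(\beta-\lambda/c_0)$.*

*Proof.* Take $Q=Q_0$ and $\ell=K$ in $J$, and let $u\ge0$. By (5), $n(-2u)\le J(-u)\le n(-c_0u)$. Jensen's inequality and Lemma 2(b) give

$$e^{-u\lambda-u^2\operatorname{Var}K/2}\le J(-u)\le e^{-u\lambda}.$$

This proves the bounds on the gap. It also shows that the left derivative of $\log n$ at $0$ is at most $\lambda/c_0$, and concavity gives the bound on $n(t)$. As $n$ is unbounded, $\lambda>0$. Finally, $\mathbb E(1/w_1)=\beta\int_0^\infty e^{-\beta t}n(t)\,dt$. ∎

## 4 Extreme value approach

We now prove Theorem 1. In Sections 4.1–4.3 we assume $\lambda\to\infty$.

### 4.1 Low energy states are isolated

Fix $t\geq0$. Let $S_t=\{x:V(x)\le V_1+t/\lambda\}$ and $n=n(t/\lambda)\le e^{t/c_0}$. Since $Q_0\le nQ_{t/\lambda}$, Lemma 2(b) gives $|Q_0(\ell)-Q_{t/\lambda}(\ell)|^2\le n\operatorname{Var}\ell$. Therefore

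$$\mathbb E\sum_{x\in S_t}\big(\ell(x)-Q_0(\ell)\big)^2\le n(1+n)\operatorname{Var}\ell .\tag{9}$$

Taking $\ell=K$ shows that $K(x)/\lambda\to1$ in probability, uniformly over $x\in S_t$.

Next fix $z\neq0$. By (6) and Lemma A, Lemma 2(c) applies to $L_z-c_zK$ for some $c_z>0$. Thus $Q_0(L_z)\ge c_z\lambda\to\infty$. By (9), with probability tending to one, both $L_z$ and $L_{-z}$ are positive at every site of $S_t$. By (7), no two such sites can differ by $z$. The smallest distance between sites of $S_t$ therefore diverges in probability.

### 4.2 The gaps

Write $\mathbf x=(x_1,\dots,x_k)$. We claim that for $t_1,\dots,t_k\ge0$, uniformly over sets $A$ of $k$-tuples,

$$\mathbb P\big(\mathbf x\in A,\ \lambda\Delta_j>t_j\text{ for }j\le k\big)=e^{-\sum_jjt_j}\,\mathbb P(\mathbf x\in A)+o(1).\tag{10}$$

We use induction on $k$, so we may assume that $\lambda(V_k-V_1)$ is tight. This is trivial for $k=1$.

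Fix $\varepsilon>0$ and $u_1,\dots,u_k\ge0$ with sum $U>0$. For a deterministic tuple $\mathbf y$ put

$$\psi_{\mathbf y}=\lambda^{-1}\sum_ju_jR(\cdot-y_j),\qquad\ell_{\mathbf y}=\lambda^{-1}\sum_ju_jK(y_j).$$

Let $\mathcal G$ be the event on which

- $|\ell_{\mathbf x}-U|\le\varepsilon$, and
- $|R(y-x_j)|\le\varepsilon/(2U)$ whenever $j\le k$, $y\ne x_j$ and $V(y)\le V_k+3U/\lambda$.

By Section 4.1 and tightness, $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, adding $\pm\psi_{\mathbf x}$ to $E$ moves $\lambda V(x_j)$ by $\pm u_j$, up to an error $\varepsilon/2$. It moves the other values of $\lambda V$ below $\lambda V_k+3U$ by at most $\varepsilon/2$. Since $|\psi_{\mathbf x}|\le U/\lambda$, all remaining sites stay more than $U/\lambda$ above the new energy of $x_k$.

We have $h_{\ell_{\mathbf y}}=\psi_{\mathbf y}(0)-\psi_{\mathbf y}$. So for any event $B'$ depending on $b$ and the increments,

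$$\mathbb P(B')=\mathbb E\Big[\mathbf 1_{B'}(E\pm\psi_{\mathbf y})\,e^{\pm\ell_{\mathbf y}-\operatorname{Var}\ell_{\mathbf y}/2}\Big].$$

Here $\operatorname{Var}\ell_{\mathbf y}\le U^2\operatorname{Var}K/\lambda^2\to0$, uniformly in $\mathbf y$. Consequently, if $B\subset\{\mathbf x=\mathbf y\}$ and the shift by $\pm\psi_{\mathbf y}$ maps $B\cap\mathcal G$ into $B'$, then

$$\mathbb P(B')\ge e^{\pm U-\varepsilon-o(1)}\,\mathbb P(B\cap\mathcal G).\tag{11}$$

Now suppose that all $t_j>\varepsilon$, and choose $u_j=t_j+\dots+t_k$, so that $U=\sum_jjt_j$. On $\mathcal G$, subtracting $\psi_{\mathbf x}$ preserves the ordered tuple $\mathbf x$ and makes each $\lambda\Delta_j$ exceed $t_j-\varepsilon$. If each $\lambda\Delta_j$ exceeds $t_j+\varepsilon$, adding $\psi_{\mathbf x}$ also preserves $\mathbf x$. Summing (11) over $\mathbf y\in A$ gives

$$\mathbb P(\mathbf x\in A,\ \lambda\Delta_j>t_j-\varepsilon\text{ for }j\le k)\ge e^{-U-\varepsilon}\,\mathbb P(\mathbf x\in A)-o(1),$$

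$$\mathbb P(\mathbf x\in A,\ \lambda\Delta_j>t_j+\varepsilon\text{ for }j\le k)\le e^{-U+\varepsilon}\,\mathbb P(\mathbf x\in A)+o(1).$$

Replace $t_j$ by $t_j\pm\varepsilon$ and let $\varepsilon\to0$. This proves (10) for positive $t_j$. In particular the rescaled gaps have no limiting mass at $0$, so (10) extends to $t_j\ge0$. We have obtained (1) with $T_c=1/\lambda$.

### 4.3 The weights

By (10), $n(-1/\lambda)\to e^{-1}$. Concavity of $\log n$ then gives $n(t/\lambda)\le e^{(1+o(1))t}$, uniformly in $t\ge0$. For $\mu<1$ and small $\kappa$,

$$\mathbb E\sum_{j:\ \lambda(V_j-V_1)>t_0}e^{-\lambda(V_j-V_1)/\mu}\le\frac1\mu\int_{t_0}^\infty e^{-t/\mu}\,n(t/\lambda)\,dt ,$$

which tends to $0$ as $t_0\to\infty$, uniformly in $\kappa$. By (1), the number of omitted terms is tight for each $t_0$. Hence $(e^{-\lambda(V_j-V_1)/\mu})_j$ converges in law in $\ell^1$ to $((\gamma_1/\gamma_j)^{1/\mu})_j$. Normalising gives (2).

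It remains to return to the centre $b=0$. At $\beta=\lambda/\mu$, Lemma 1(a) gives $\beta\kappa\to0$, so $\|w^b-w^0\|_1\to0$ in probability by Lemma 1(c). The limiting weights are positive and distinct. The two wells therefore have the same $k$ lowest sites with probability tending to one, and their rescaled gaps $\lambda\Delta_j=\mu\log(w_j/w_{j+1})$ differ by $o(1)$ in probability. All conclusions of Theorem 1 thus hold when $\lambda\to\infty$.

### 4.4 Bounded curvature

Suppose instead that $\lambda\le\lambda_*$ along a subsequence. Averaging the excitation energy over the $2d$ neighbours of $x_1$ gives

$$\Delta_1\le\frac\kappa2+\frac1d\Big(\int\omega\,d\sigma\Big)K(x_1).$$

By Lemma 2(b), $\Delta_1$ has a uniform Gaussian upper tail. Along a further subsequence it converges in law to a variable $\Delta_\infty$ with such a tail. By Lemma 3, $\Delta_\infty>0$ almost surely.

At the fixed inverse temperature $\beta=2\lambda_*/c_0$, Lemma 3 shows that $w_1$ and $w_2=w_1e^{-\beta\Delta_1}$ are bounded below in probability. By Lemma 1(c), the gap for $b=0$ has the same limit $\Delta_\infty$.

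So (i) fails. If (ii) held, $\Delta_\infty$ would be exponential, which its tail forbids. Both (iii) and (iv) imply (ii), since $\Delta_1=T\log(w_1/w_2)$. This completes the proof of Theorem 1. ∎

## 5 The logarithmic boundary

To prove Theorem 2 we must decide when $\lambda$ diverges.

### 5.1 Counting the excitations

Put $\Lambda=\lambda/c_0$. For $\ell=E(y)-E(0)$, the even part of $h_\ell$ at $z$ is $\int f_yf_z\,d\sigma$, which is at most $2D(y)h_K(z)/c_0$. Lemma 2(c) and the symmetry of $\zeta$ therefore give

$$Q_0(G(y))\le\frac{\kappa|y|^2}2+2\Lambda D(y).$$

At $\beta=2\Lambda$, Lemma 3 says that $\sum_yQ_0(e^{-\beta G(y)})=\mathbb E(1/w_1)\le2$. By Jensen's inequality,

$$\sum_y\exp\big(-4\Lambda^2D(y)-\Lambda\kappa|y|^2\big)\le2.\tag{12}$$

If $\lambda$ stayed bounded along a sequence $\kappa\to0$, Fatou's lemma would give $\sum_ye^{-\theta D(y)}\le2$ for some $\theta$. This proves Theorem 2(a).

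Now assume the hypotheses of (b). Lemma B of the Appendix provides positive nondecreasing functions $I_1,I_3$ on $[1,\infty)$ with $D(z)\asymp I_1(|z|)$. Put

$$\tau(L)=\inf_{1\le r\le L}\frac{I_1(r)}{\log(1+r)} .$$

Then $\tau(1/\kappa)$ is comparable to the right side of (4), and tends to $0$ exactly when (3) holds. It suffices to prove that, for small $\kappa$,

$$\lambda^2\,\tau(1/\kappa)\asymp1.\tag{13}$$

Take $1\le r\le\kappa^{-1/8}$, and keep in (12) only the sites $|y|\le r$. There are at least $\max(3,r)$ of them, and $\Lambda\kappa r^2\le C\kappa^{1/4}$ by Lemma 1(a). Hence

$$\max(3,r)\,e^{-C\lambda^2I_1(r)}\le5/2 .$$

This gives $\lambda^2I_1(r)\ge c\log(1+r)$, that is, $\lambda^2\tau(\kappa^{-1/8})\ge c$. Since $I_1$ is nondecreasing and $\log(1+r^{1/8})\ge\frac18\log(1+r)$, we have $\tau(\kappa^{-1/8})\le8\tau(1/\kappa)$. The lower bound in (13) follows.

### 5.2 Two replica approach

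For the upper bound we may assume $\lambda\ge1$, since $\tau$ is bounded. Take $\beta=\lambda$ and two replicas $x,x'$. Set

$$p(z)=\mathbb P(x'-x=z),\qquad\bar p(r)=\mathbb P(|x'-x|\ge r).$$

The function $p$ is even. Differentiating $J$ at $0$ for the density $\Phi^\beta$ gives $Q^\beta(\ell)=\beta\sum_yp(y)h_\ell(y)$ whenever $h_\ell$ is bounded. By (6) and Lemma B,

$$Q^\beta(L_z)\ge c\lambda\,\bar p(|z|)\,I_3(|z|),\qquad\operatorname{Var}L_z\le CI_3(|z|).$$

If $x'-x=z\ne0$, then by (7) either $L_z(x)\le0$ or $L_{-z}(x')\le0$. Each replica sees the law $Q^\beta$. Chernoff's bound with Lemma 2(b) thus yields

$$p(z)\le2\exp\big(-c\lambda^2\,\bar p(|z|)^2\,I_3(|z|)\big).\tag{14}$$

On the other hand the replicas often differ. By Lemma 3, $\mathbb E\Delta_1\le2/\lambda$, so

$$\sum_{z\ne0}p(z)\ge\mathbb E(1-w_1)\ge\tfrac12\,\mathbb Ee^{-\lambda\Delta_1}\ge\tfrac12e^{-2}>\tfrac1{15}.$$

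The sites with $\bar p(|z|)<1/45$ carry $p$-mass at most $1/45$. By Lemma 1(b), those with $|z|>1/\kappa$ carry mass at most $2d\kappa\le1/45$. The other nonzero sites therefore carry mass at least $1/45$. For them Lemma B gives

$$I_3(|z|)\ge cI_1(|z|^\alpha)\ge c\,\alpha\,\tau(1/\kappa)\log(1+|z|).$$

Summing (14) over these sites,

$$\frac1{45}\le2\sum_{z\ne0}(1+|z|)^{-c\lambda^2\tau(1/\kappa)} .$$

The right side tends to $0$ as $\lambda^2\tau(1/\kappa)\to\infty$, so this quantity is bounded. This proves (13) and Theorem 2. ∎

### 5.3 Physical interpretation

In the Gumbel class, the inverse freezing temperature is the mean curvature $\lambda$ at the ground state. The curvature at each low energy state differs from $\lambda$ only by $O(1)$. Deepening any one of them by $u/\lambda$ therefore costs the same factor $e^{-u}$, whatever the landscape does at larger scales.

Under the hypotheses of Theorem 2(b), condition (3) also decides whether there is localisation at a fixed temperature, as anticipated in [9]. If (3) holds, then $w_1\to0$ in probability at every $T>0$, because $T_c\to0$ and (1) holds. If it fails, Lemmas 3 and 1(c) give $\liminf_{\kappa\to0}\mathbb Ew_1\ge1-CT$.

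## 6 Stationary potentials and Burgers turbulence

The replica solution of [1] also predicts that the low energy states have independent Gaussian positions. This prediction is more fragile than that for the weights.

Let $x^*(y)$ minimise $E(x)+|x-y|^2/(2t)$ over $x\in\mathbb Z^d$. The inviscid Burgers velocity at time $t=1/\kappa$ is $v(y,t)=(y-x^*(y))/t$.

Kida's field is built from a Poisson process of points $(X,\epsilon)\in\mathbb R^d\times\mathbb R$ with intensity $e^\epsilon\,dX\,d\epsilon$. Its value at $a$ is $a-X$, for the point minimising $\epsilon+|X-a|^2/2$.

**Theorem 3.** *Let $E$ be stationary, with variance $s^2>0$ and covariance tending to $0$.*

*(a) The model is in the Gumbel class with $T_c=s/\sqrt{d\log(1/\kappa)}$.*

*(b) Put $\xi=\sqrt{T_c/\kappa}$. There is a set of density one in $[0,\infty)$ such that the following holds as $\log(1/\kappa)\to\infty$ within it. The positions $x_j/\xi$ converge jointly in law to independent standard Gaussian vectors, independent of the limiting gaps. The finite dimensional laws of $a\mapsto(t/\xi)\,v(\lfloor a\xi\rfloor,t)$ converge to those of Kida's field.*

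*(c) In $d=1$ there is such a potential for which $x_1/\xi$ is not tight along a sequence $\kappa\to0$.*

### 6.1 The freezing temperature

Since $D$ is bounded, Theorem 2(a) applies. Put $u=\log(1/\kappa)$ and $M(\kappa)=-\mathbb EV_1$. The annealed bound is

$$M\le\frac{\beta s^2}2+\frac d{2\beta}\log\frac{2\pi}{\beta\kappa}.$$

At $\beta=\sqrt{du}/s$ it gives $M\le(1+o(1))s\sqrt{du}$.

For a lower bound, keep the sites $|x|\le\kappa^{-1/2}$ of a fixed sublattice on which all correlations between distinct sites are below $\varepsilon$. The well contributes $O(1)$ there. By the Sudakov–Fernique inequality, the expected maximum of $-E$ on these sites is at least that of independent variables of variance $(1-\varepsilon)s^2$. Letting $\varepsilon\to0$ gives $M\sim s\sqrt{du}$.

Testing the well of stiffness $\kappa/2$ at $x_1$ gives

$$M(\kappa)\le-\mathbb EE(x_1)\le2M(\kappa/2)-M(\kappa).$$

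So $\lambda'=-\mathbb EE(x_1)/s^2\sim\sqrt{du}/s$.

Sections 3.3, 4.1 and 4.2 use $K$ only through (5). For stationary $E$ they apply equally to $K'=-E(0)/s^2$, with $R$ the correlation function of $E$. Thus both $\lambda'\Delta_1$ and $\lambda\Delta_1$ converge to a unit exponential, and $\lambda\sim\lambda'$. This proves (a). In the proof of (b) we may take $\xi=(\lambda\kappa)^{-1/2}$.

### 6.2 The positions

We first show that $\mathbf x$ is asymptotically exchangeable. Let $\pi$ exchange the entries $j$ and $j+1\le k$. For small $\delta$, apply (11) with $\varepsilon=\delta^2$, $u_{j+1}=\delta+2\varepsilon$ and all other $u_i=0$.

Suppose that $\lambda\Delta_j\le\delta$ and that the other rescaled gaps of index at most $k$ exceed $5\delta$. On $\mathcal G$, subtracting $\psi_{\mathbf x}$ changes $\mathbf x$ into $\pi\mathbf x$, with new gap $\lambda\Delta_j\le\delta+3\varepsilon$. Together with (10), this gives

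$$\big(1-e^{-j(\delta+3\varepsilon)}\big)\,\mathbb P(\mathbf x\in\pi A)\ge e^{-\delta-3\varepsilon-5k^2\delta}\big(1-e^{-j\delta}\big)\,\mathbb P(\mathbf x\in A)-o(1).$$

Let $\kappa\to0$ and then $\delta\to0$. Since $A$ and $\pi A$ can be interchanged, exchangeability follows.

Put $X_j=(x_j-b)/\xi$ and $g(\kappa)=\mathbb E|X_1|^2$.

**Lemma 4.** *One has $\liminf_{\kappa\to0}g\ge d$. Along any sequence with $g\to d$, the $X_j$ converge to independent standard Gaussian vectors, independent of the limiting gaps.*

*Proof.* Take a sequence along which $g$ has a finite limit $g_\infty$. By exchangeability every $X_j$ is tight. Along a subsequence, $(X_j)$ converges to an exchangeable sequence, independent of $(\gamma_j)$ by (10). By de Finetti's theorem the limiting $X_j$ are independent samples from a random law $\nu$. Let $\bar\nu$ be its mean.

At $\beta=2\lambda$, the rescaled Gibbs measure $\sum_jw_j\delta_{X_j}$ converges in law to

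$$\mathcal P=\sum_j\gamma_j^{-2}\delta_{X_j}\Big/\sum_j\gamma_j^{-2}.$$

A tight family of log-concave laws on $\mathbb R^d$ has uniformly bounded moments of every order, by Borell's lemma [23]. By Lemma 2(a), second moments therefore pass to the limit. Since $Y_2=1/2$ for $\mathrm{PD}(1/2)$,

$$\mathbb E\int|X|^2\,d\mathcal P-\mathbb E\iint|X-X'|^2\,d\mathcal P\,d\mathcal P=\mathbb E|\bar\nu|^2.\tag{15}$$

The first term is $g_\infty$, and the second is $d$ by Lemma 1(b). Hence $g_\infty\ge d$.

Now move the centre by a lattice vector $a_\kappa$ with $a_\kappa/\xi\to a$. This tilts the rescaled Gibbs measure by $\exp(2X\cdot a_\kappa/\xi)$. By stationarity the tilted measure has the law of the original one translated by $a_\kappa/\xi$, so it is tight. Testing against compactly supported functions shows that, in any joint limit, it becomes a probability measure $\mathcal P_a$ proportional to $e^{2a\cdot X}\mathcal P$. In particular $\sum_j(\gamma_je^{-a\cdot X_j})^{-2}<\infty$.

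Given $\nu$, the points $(\gamma_je^{-a\cdot X_j},X_j)$ form a Poisson process with intensity $d\gamma\,e^{a\cdot X}\nu(dX)$. So $\int e^{a\cdot X}d\nu$ is finite, and $\mathcal P_a$ has the same form as $\mathcal P$, with $\nu$ replaced by its normalised tilt $\nu_a\propto e^{a\cdot X}\nu$.

The translate of $\mathcal P_a$ by $-a$ has the law of $\mathcal P$. Applying (15) to it gives

$$\mathbb E|\bar\nu_a-a|^2=g_\infty-d .$$

If $g_\infty=d$, then almost surely $\nabla\log\int e^{a\cdot X}d\nu=a$ for all rational $a$. Hence $\nu$ is the standard Gaussian law, whatever the subsequence. ∎

### 6.3 Kida's law at almost all times

We use the relation between energy decay and the mean potential [24], averaged over scales in the manner of Dekking and Host [25]. The function $M$ is convex in $\kappa$, and almost everywhere

$$\frac{dM}{du}=\frac\kappa2\,\mathbb E|x_1-b|^2=\frac g{2\lambda}.$$

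Inserting the asymptotics of $M$ and $\lambda$ from Section 6.1 gives

$$\int_1^U(g-d)\,u^{-1/2}\,du=o(\sqrt U).$$

By Lemma 4 the negative part of $g-d$ tends to $0$, so the same estimate holds for $|g-d|$. Hence $U^{-1}\int_1^U|g-d|\,du\to0$, and $g\to d$ along a set of density one. Lemma 4 gives the law of the positions on this set. Section 4.3 transfers it to $b=0$, which we take for the rest of this section.

With $a_\kappa=\lfloor a\xi\rfloor$, the site $x^*(a_\kappa)$ minimises $\lambda(V(x)-V_1)-a_\kappa\cdot x/\xi^2$. By stationarity $x^*(a_\kappa)/\xi$ is tight. Comparison with $x_1$ shows that $\lambda(V(x^*)-V_1)$ is tight, and hence so is the rank of $x^*$.

It follows that $x^*(a_\kappa)/\xi$ converges in law to the $X_j$ that minimises $\log\gamma_j-a\cdot X_j$, jointly for finitely many $a$. This minimiser is almost surely unique. The points $(X_j,\log\gamma_j-|X_j|^2/2)$ are Poisson with intensity proportional to $e^\epsilon\,dX\,d\epsilon$, and the constant only shifts all energies. This proves (b).

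### 6.4 Exceptional times

Let $d=1$, $N_n=e^{n^5}$ and $A_n=\{1/N_n\le|q|\le2/N_n\}$. Let $\sigma$ spread mass $n^{-2}$ uniformly on each $A_n$. It is finite and has a density, so the corresponding stationary field has covariance tending to $0$. Choose $\kappa_n$ so that $\xi=N_n/n$. Then $\lambda\asymp n^{5/2}$.

The function $h(y)=n\int_{A_n}\sin(|q|y)\,d\sigma$ is the covariance of $E(y)$ with a jointly Gaussian variable of unit variance. For $|y|=O(\xi)$,

$$h(y)=\big(\tfrac32+o(1)\big)\,n^{-2}\,y/\xi .$$

Suppose that $x_1/\xi$ is tight along $\kappa_n$, and fix $r>0$. For large fixed $a$, the site $y=x^*(\lfloor a\xi\rfloor)$ lies in $[2r\xi,2a\xi]$ with probability as close to one as we wish. As in Section 6.3, $\lambda(V(y)-V_1)$ is tight. But $\lambda(h(y)-h(x))\ge cr\sqrt n$ for every $|x|\le r\xi$. So the probability that $V-h$ has its minimum in $[-r\xi,r\xi]$ tends to $0$.

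By the Cameron–Martin formula and the Cauchy–Schwarz inequality, $\mathbb P(|x_1|\le r\xi)$ is at most $e^{1/2}$ times the square root of that probability. It thus tends to $0$ for every $r$, contradicting tightness. This completes the proof of Theorem 3. ∎

## 7 Perspectives

Several questions remain open. We have an explicit necessary and sufficient condition only for isotropic potentials with roughness exponent below one. When $D$ is unbounded, we have determined neither the constant in (4) nor the law of the positions. Correlated potentials with the non-Gaussian tails of [1] are also outside our proofs, which use Gaussian shifts.

For Gaussian potentials the two parts of the one step solution have different domains of validity:

i) The law of the weights holds whenever the gradients decorrelate and the first gap closes. Under the hypotheses of Theorem 2(b), this means exactly that $\liminf D(x)/\log|x|=0$.

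ii) The law of the positions, and with it Kida's law, holds at almost all scales for stationary potentials with covariance tending to zero. Even there it can fail along exceptional sequences.

## Appendix

Call a finite measure on $\mathbb T^d$ *Rajchman* if its Fourier coefficients tend to $0$. A finite measure that is absolutely continuous with respect to a Rajchman measure is Rajchman, as one sees by approximating its density in $L^1$ by trigonometric polynomials. Assumption (M) says that each $f_{e_i}\sigma$ is Rajchman.

**Lemma A.** *Assume (M) and let $z\ne0$. Then $0<D(z)\le C|z|^2$. For $\varphi=\omega$ or $\varphi=f_z^2$, the function $H(y)=\int\varphi f_y\,d\sigma$ tends to $\int\varphi\,d\sigma>0$ at infinity, and $\inf_{y\ne0}H(y)>0$.*

*Proof.* We have $f_z\le|z|^2\omega$. This bounds $D$ and shows that $\varphi\sigma$ is Rajchman, which gives the limit of $H$. If $H(y)=0$, then $H(ny)=0$ for all integers $n$. So when the limit is positive, $H$ is positive off the origin and its infimum there is positive.

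This applies to $\varphi=\omega$. It follows that $f_z$ does not vanish $\sigma$-almost everywhere. Hence $D(z)>0$, and the argument applies to $\varphi=f_z^2$ too. ∎

**Lemma B.** *An isotropic potential satisfies (M). There are positive nondecreasing functions $I_1,I_3$ on $[1,\infty)$ such that, for $|y|\ge|z|\ge1$,*

$$D(z)\asymp I_1(|z|),\qquad\int f_z^3\,d\sigma\le CI_3(|z|),\qquad\int f_z^2f_y\,d\sigma\ge cI_3(|z|).$$

*If $D(x)=O(|x|^{2-2\alpha})$, then $I_1(r^\alpha)\le CI_3(r)$ for $r\ge1$.*

*Proof.* Let $\Theta$ be uniform on the unit sphere if $d\ge2$, and on $[-1,1]$ if $d=1$. Then $\sigma_0$ is a mixture of the laws of $\rho\Theta$ against a measure $m(d\rho)$ on $(0,\infty)$. For $a\in\mathbb R^d$, $\Theta\cdot a$ has the law of $|a|\Theta_1$, and $\Theta_1$ has a density.

The characteristic function of $\rho\Theta$ therefore vanishes at infinity. Since $f_{e_i}$ is a trigonometric polynomial, dominated convergence shows that the Fourier transform of $f_{e_i}\sigma_0$ vanishes at infinity too. Absolute continuity then gives (M).

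Put $\chi(r)=\min(1,r^2)$. Always $1-\cos\Theta\cdot a\le2\chi(|a|)$. The set of $\theta\in[-1,1]$ with $1-\cos(|a|\theta)<c\chi(|a|)$ has length $O(\sqrt c)$, uniformly in $a$. For small $c$ and all $a$ we thus have

$$\mathbb P\big(1-\cos\Theta\cdot a\ge c\chi(|a|)\big)\ge2/3 .$$

These events, for $a=\rho z$ and $a=\rho y$, occur together with probability at least $1/3$. The three estimates follow with

$$I_p(r)=\int\chi(\rho r)^p\,m(d\rho).$$

Finally, splitting the integral at $\rho=1/r$ gives

$$I_1(r^\alpha)\le I_3(r)+r^{2\alpha-2}I_1(r)\le I_3(r)+C .$$

Since $I_3(r)\ge I_3(1)>0$, the last claim follows. ∎
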